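# Approximation Thresholds for Here-and-Now Stochastic Complementarity Problems with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the expected quadratic recourse cost in the here-and-now complementarity model of Lin and Fukushima can be minimized globally, with the upper-level decision fixed. Suppose that the noise is additive and bounded, and that the mapping is monotone with angle at most $\alpha<\pi/2$. Then any solution of one deterministic complementarity problem is optimal within the factor $\sec^2\alpha$, in every dimension. For a symmetric positive definite matrix with condition number $\kappa$, the factor is $(\kappa+1)^2/(4\kappa)$, and improving it by any fixed fraction is NP-hard once $\kappa$ is large. For nonlinear mappings given by an oracle, any improvement on $\sec^2\alpha$ requires exponentially many evaluations. If the matrix itself is random, with $K$ scenarios that share a strong monotonicity modulus $\mu$ and a norm bound $\kappa\mu$, there is a sharp transition. A constant factor is attainable in polynomial time when $\kappa^2<K/(K-1)$, whereas even an exponential factor is NP-hard when $\kappa^2>K/(K-1)$.

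**Key words.** Stochastic complementarity problem, here-and-now, recourse, approximation algorithm, hardness of approximation, Monte Carlo sampling.

## 1 Introduction

Stochastic mathematical programs with equilibrium constraints have been studied in two forms [17]. In the *wait-and-see* form, the equilibrium adapts to the random event. In the *here-and-now* form, it is chosen in advance, and a recourse variable restores the equilibrium conditions afterwards. The second form also serves as a solution concept for stochastic complementarity problems [18], alongside expected residual minimization [6, 7] and robust formulations [25].

Lin and Fukushima [19] proposed the here-and-now model

$$\begin{aligned}\min\quad&\mathbb E[f(x,y,\omega)+\sigma\|z(\omega)\|^2]\\ \text{s.t.}\quad&x\in\mathcal X,\quad 0\le y\perp F(x,y,\omega)+z(\omega)\ge0,\\ &z(\omega)\ge0,\quad\omega\in\Omega\ \text{a.s.}\end{aligned}\tag{1.1}$$

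Here $x$ is the upper-level decision, $y\in\Re^m$, $\sigma>0$, the set $\Omega$ is compact and carries a probability measure $p$, and $f$ and $F$ are continuous. They showed that the best recourse is $F_-:=\max\{-F,0\}$, so that (1.1) is equivalent to

$$\begin{aligned}\min\quad&\theta(x,y):=\mathbb E[f(x,y,\omega)+\sigma\|F(x,y,\omega)_-\|^2]\\ \text{s.t.}\quad&x\in\mathcal X,\quad y\ge0,\quad y\circ F(x,y,\omega)\le0,\quad\omega\in\Omega\ \text{a.s.},\end{aligned}\tag{1.2}$$

where $\circ$ is the componentwise product.

Optimization over $x$ is inapproximable even without randomness (Remark 4.1). The difficulty caused by randomness is isolated in the *minimal recourse problem*

$$\begin{aligned}\min\quad&R(y):=\mathbb E\|F(y,\omega)_-\|^2\\ \text{s.t.}\quad&y\ge0,\quad y\circ F(y,\omega)\le0,\quad\omega\in\Omega\ \text{a.s.}\end{aligned}\tag{1.3}$$

This problem is feasible at $y=0$, but it is generally nonconvex, even for affine and strongly monotone $F$. We denote its infimum by $R^*$ and call a feasible $y$ a *$\tau$-approximate solution* if $R(y)\le\tau R^*$.

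Work on this and related models has concentrated on the limits of solutions and stationary points of sampled problems [12, 17, 19, 20]. Two obstacles remain:

- The sampled problems are nonconvex, and a local minimizer of (1.3) can be worse than the optimum by an arbitrary factor (Remark 3.1).
- General bounds on the sample size needed to approximate almost sure constraints grow exponentially with the dimension of $\omega$ [3].

To our knowledge, no approximation ratio has been established for (1.3). We prove the following results.

- Let $F(y,\omega)=G(y)+q(\omega)$, where $G$ has angle at most $\alpha$ (Definition 2.1). Any solution of the complementarity problem with componentwise worst-case noise is $\sec^2\alpha$-approximate. The bound extends to least-squares objectives $f$ when $G$ is strongly monotone. If each constraint may fail with a fixed small probability, $O(\log m)$ samples give nearly the same cost bound.
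- This ratio is optimal. For symmetric positive definite linear problems, the matching NP-hardness bound is sharp as the condition number $\kappa$ tends to infinity. For nonsymmetric ones, the best ratio has order $\kappa^2$ unless P = NP. For nonlinear mappings given by an oracle, $\sec^2\alpha$ is the exact threshold for every $\alpha$.
- For a random matrix with $K$ scenarios, common modulus $\mu$ and common norm bound $\kappa\mu$, constant-factor approximability breaks down at $\kappa^2=K/(K-1)$.
- The linear and quadratic recourse costs, which are treated as interchangeable in [19], behave differently. With additive noise and a linear cost with unit weights, the best ratio is $m^{1/2+o(1)}$ for every fixed $\kappa>1$, unless P = NP.

The closest results in spirit concern other models. Bertsimas and Goyal [5] use a worst-case solution to approximate two-stage stochastic linear programs. Cole, Dodis and Roughgarden [8] show that imposing no tax is an optimal approximation algorithm for a routing problem. Our upper bound refines the usual error-bound argument for strongly monotone problems [23]. Our main reduction starts from label cover. Its encoding by linear constraints and its decoding by random labels follow [1, 4].

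We use the following notation. We write $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$ componentwise, $e$ for a vector of ones, and $e_i$ for a coordinate vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm. A positive definite matrix $M$ need not be symmetric, and $\kappa(M):=\|M\|/\lambda_{\min}(\frac12(M+M^T))$. In statements about polynomial time, $\Omega$ is finite, $F$ is affine and the data are rational. A problem is *NP-hard to approximate within $\tau$* if a polynomial-time algorithm returning $\tau$-approximate solutions would imply P = NP.

## 2 Worst-Case and Monte Carlo Sampling Approximations

In this section we fix $x$, omit it from the notation, and suppose that

$$F(y,\omega)=G(y)+q(\omega).\tag{2.1}$$

Put $\bar q_i:=\operatorname{ess\,sup}q_i$. The constraints of (1.3) then read $y\ge0$ and $y\circ(G(y)+\bar q)\le0$.

**Definition 2.1** [14, 16] *A mapping $G:\Re^m\to\Re^m$ has angle at most $\alpha\in[0,\pi/2)$ if, for all $y,y'$,*

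$$(y-y')^T(G(y)-G(y'))\ge\cos\alpha\,\|y-y'\|\,\|G(y)-G(y')\|.$$

If $G$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\kappa=L/\mu$, we may take $\sec^2\alpha=\kappa^2$. If $G$ is also a gradient, the left side above is at least

$$\frac{\mu L\|y-y'\|^2+\|G(y)-G(y')\|^2}{\mu+L}$$

by [22, Theorem 2.1.12]. We may then take $\sec^2\alpha=(\kappa+1)^2/(4\kappa)$.

We allow any objective for which $\bar f(y):=\mathbb E[f(y,\omega)]$ is nonnegative and $\bar f^{1/2}$ is $\lambda$-Lipschitz on $\Re^m_+$. An example is $f=\|A(\omega)y-b(\omega)\|^2$. If $\lambda>0$, we also require $G$ to be $\mu$-strongly monotone. Set

$$\chi:=\tan^2\alpha+\frac{\lambda^2}{\sigma\mu^2},$$

where the last term is omitted if $\lambda=0$. For $a\in\Re^m$, consider the deterministic problem

$$0\le y\perp G(y)+a\ge0.\tag{2.2}$$

It has a unique solution when $G$ is continuous and strongly monotone [9].

**Lemma 2.1** *Let $G$ have angle at most $\alpha$ and let $f$ be as above. Suppose that $\epsilon\in[0,1)$, that $p(q_i\le a_i)\ge1-\epsilon$ for all $i$, and that $y^a$ solves (2.2). Then every $y\ge0$ with $y\circ(G(y)+a)\le0$ satisfies*

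$$\theta(y^a)\le\Big(1+\frac{\chi}{1-\epsilon}\Big)\theta(y).$$

*Proof.* Put $H:=G+a$, $z:=H(y)_-$, $S:=\{i\mid z_i>0\}$ and $\Delta:=H(y^a)-H(y)$. Both $(y,H(y)+z)$ and $(y^a,H(y^a))$ are pairs of nonnegative orthogonal vectors. Hence $(y^a-y)^T(\Delta-z)\le0$, and so

$$(y^a-y)^T\Delta\le\|y^a-y\|\,\|z\|.\tag{2.3}$$

It follows that $\|\Delta\|\le\sec\alpha\,\|z\|$, and that $\|y^a-y\|\le\|z\|/\mu$ in the strongly monotone case. For $i\in S$ we have $\Delta_i\ge z_i$. Subtracting these components gives

$$\sum_{i\notin S}\Delta_i^2\le\tan^2\alpha\,\|z\|^2.\tag{2.4}$$

Define $\phi_i(t):=\mathbb E(t+q_i-a_i)_-^2$, so that $\theta=\bar f+\sigma\sum_i\phi_i(H_i)$. The function $\phi_i^{1/2}$ is nonincreasing and 1-Lipschitz. On the event $\{q_i\le a_i\}$ we have $(z_i+a_i-q_i)^2\ge z_i^2+(a_i-q_i)^2$, and the complementary event contributes nothing to $\phi_i(0)$. Thus, for $i\in S$,

$$\phi_i(H_i(y))\ge\phi_i(0)+(1-\epsilon)z_i^2,\qquad\phi_i(H_i(y^a))\le\phi_i(0).$$

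Let

$$A:=\sigma\sum_{i\in S}\phi_i(0),\qquad B:=\Big(\bar f(y)+\sigma\sum_{i\notin S}\phi_i(H_i(y))\Big)^{1/2}.$$

Then $\theta(y)\ge A+B^2+\sigma(1-\epsilon)\|z\|^2$.

The number $B$ is the norm of the vector with entries $\bar f(y)^{1/2}$ and $(\sigma\phi_i(H_i(y)))^{1/2}$, $i\notin S$. When $y$ is replaced by $y^a$, this vector moves by at most

$$\Big(\lambda^2\|y^a-y\|^2+\sigma\sum_{i\notin S}\Delta_i^2\Big)^{1/2}\le\sqrt{\sigma\chi}\,\|z\|.$$

The Cauchy–Schwarz inequality now yields

$$\theta(y^a)\le A+\big(B+\sqrt{\sigma\chi}\,\|z\|\big)^2\le A+\Big(1+\frac\chi{1-\epsilon}\Big)\big(B^2+\sigma(1-\epsilon)\|z\|^2\big),$$

which proves the lemma. ■

A solution of (2.2) with $a=\bar q$ satisfies the almost sure constraints. Taking $\epsilon=0$ therefore gives the following theorem.

**Theorem 2.1** *Suppose that (2.1) holds, $G$ has angle at most $\alpha$, and $f$ is as above. Let $y^\circ$ solve (2.2) with $a=\bar q$. Then $y^\circ$ is feasible, and $\theta(y^\circ)\le(1+\chi)\theta(y)$ for every feasible $y$. In particular,*

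$$R(y^\circ)\le\sec^2\alpha\;R^*.$$

If $G(y)=My$ with $M$ positive definite, then $y^\circ$ can be computed in polynomial time [15]. With $\kappa=\kappa(M)$, the ratio for (1.3) is at most $\kappa^2$, and at most $(\kappa+1)^2/(4\kappa)$ if $M$ is symmetric.

Suppose next that the assumptions hold for every $x\in\mathcal X$ with the same constants. Then replacing the almost sure constraint in (1.2) by the single constraint $0\le y\perp G(x,y)+\bar q(x)\ge0$ increases the optimal value by at most the factor $1+\chi$.

When $\bar q$ is unknown, we use componentwise sample maxima, as is customary for additive uncertainty (see, e.g., [11]).

**Theorem 2.2** *Let $F$, $G$ and $f$ be as in Theorem 2.1, and let $\epsilon,\beta\in(0,1)$. Draw $k\ge\epsilon^{-1}\log(m/\beta)$ independent samples $\omega_1,\dots,\omega_k$ from $p$, and put $a_i:=\max_\ell q_i(\omega_\ell)$. With probability at least $1-\beta$, every solution $y^a$ of (2.2) satisfies*

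$$p\big(y_i^aF_i(y^a,\omega)>0\big)\le\epsilon,\quad i=1,\dots,m,$$

*and $\theta(y^a)\le(1+\frac\chi{1-\epsilon})\theta(y)$ for every feasible $y$.*

*Proof.* Let $b_i:=\min\{t\mid p(q_i\le t)\ge1-\epsilon\}$. Then $p(q_i<b_i)\le1-\epsilon$, so $a_i<b_i$ has probability at most $(1-\epsilon)^k\le\beta/m$. Hence $b\le a\le\bar q$ with probability at least $1-\beta$.

On this event, the first assertion holds because $y_i^aF_i(y^a,\omega)=y_i^a(q_i(\omega)-a_i)$. Every feasible $y$ satisfies $y\circ(G(y)+a)\le0$, so Lemma 2.1 gives the second. ■

## 3 Optimality of the Approximation Ratio

The point $y^\circ$ uses nothing about the noise except $\bar q$. We now show that knowing the whole distribution does not lead to a better efficient method in the worst case. In the instances below, only one component of $F$ is random, and it takes two values.

### 3.1 Linear problems

A *label cover instance* consists of a bipartite graph $(V,W,E)$ in which all vertices of $V$ have the same positive degree, together with a map $\pi_{vw}:\{1,\dots,r\}\to\{1,\dots,r\}$ for each edge. A labeling of the vertices satisfies the edge $(v,w)$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labeling.

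**Lemma 3.1** [2, 10, 24] *For every $\delta>0$ there is an integer $r$ such that it is NP-hard to distinguish instances with $r$ labels and value $1$ from those of value at most $\delta$.*

By taking disjoint copies, we may assume that $N:=|V|$ is a perfect square. Write $u\in\Re^{Nr}$ in blocks $u_v=(u_{va})_{a=1}^r$, and define $(\pi_{vw}u_v)_b:=\sum_{a:\pi_{vw}(a)=b}u_{va}$. Let $U$ be the subspace of vectors $u$ such that

- the sum $\sum_au_{va}$ is the same for all $v$;
- for each $w$, the vector $\pi_{vw}u_v$ is the same for all neighbors $v$ of $w$.

The orthogonal projector $P$ onto $U^\perp$ is rational and computable in polynomial time. Put

$$d(u)^2:=\|Pu\|^2+\|u_-\|^2+\sum_v\Big(\sum_au_{va}-1\Big)_+^2.$$

The next lemma is proved in the appendix.

**Lemma 3.2** *If the value is at most $\delta$, then every $u\in\Re^{Nr}$ satisfies*

$$\sum_v\max_a(u_{va})_+\le\delta N+5\sqrt{Nr}\,d(u).$$

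**Theorem 3.1** *Consider problem (1.3) with $F(y,\omega)=My+q(\omega)$, where $\Omega$ has two points and only one component of $q$ is random.*

(i) *For every $\epsilon\in(0,1)$ there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, the problem is NP-hard to approximate within*

$$(1-\epsilon)\frac{(\kappa+1)^2}{4\kappa}$$

*on symmetric positive definite matrices with $\kappa(M)\le\kappa$.*

(ii) *There are constants $c_0>0$ and $\kappa_1$ such that, for each $\kappa\ge\kappa_1$, the problem is NP-hard to approximate within $c_0\kappa^2$ on positive definite matrices with $\kappa(M)\le\kappa$.*

*Proof.* Fix a rational $\delta\in(0,1/4)$, and take an instance from Lemma 3.1. Fix an integer $\Lambda\ge50r^2/\delta^2$. We will choose a rational $\eta\in(0,1)$, depending only on $\delta$ and $r$, and then an integer $T\ge1/\eta$. Put $D:=\Lambda T$.

(a) *Construction.* We write the decision vector as

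$$y=(e-u,\ \eta\xi,\ \eta\zeta,\ \eta s,\ \eta h,\ y_0),$$

where $u,\xi,s\in\Re^{Nr}$, $\zeta,h\in\Re^N$ and $y_0\in\Re$. Let

$$\ell(h):=N^{-1/2}\sum_vh_v,\qquad\rho_{va}:=h_v-u_{va}-s_{va},$$

and define

$$\begin{aligned}\Phi(y):={}&\|u\|^2+\delta\|h\|^2+(\ell(h)+Ty_0)^2\\&+D\Big(\|Pu\|^2+\|\xi-u\|^2+\sum_v\Big(\zeta_v+\sum_au_{va}-1\Big)^2+\|\rho\|^2\Big).\end{aligned}$$

The terms with weight $D$ keep $u$ close to a consistent fractional labeling. We will see that feasibility prevents $h_v$ from exceeding the largest positive entry of $u_v$.

The function $\Phi$ vanishes at the point $y^\circ\ge0$ where $\zeta=e$ and $u,\xi,s,h,y_0$ are zero. Hence $\Phi(y)=(y-y^\circ)^TM(y-y^\circ)$ for a symmetric rational matrix $M$. Note that $\|y^\circ\|^2\le2Nr$. Put

$$G(y):=\tfrac12\nabla\Phi(y)=M(y-y^\circ),\qquad\bar h:=\frac D{D+1+\delta},\qquad c:=T\bar h\sqrt N.$$

The choice of $\Lambda$ gives $1-\delta\le\bar h\le1$. Let $\Omega=\{0,1\}$ with $p(\omega=1)=1-\delta$, and set

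$$F(y,\omega):=G(y)-c\,\omega\,e_0,$$

where $e_0$ is the coordinate vector of $y_0$. Feasibility means $y\ge0$ and $y\circ G(y)\le0$. Moreover,

$$R(y)\ge\|G(y)_-\|^2,\qquad R(y)\ge(1-\delta)(c-G_0(y))_+^2.\tag{3.1}$$

(b) *Condition number.* From the definition of $\Phi$, we have $\|u\|\le\sqrt\Phi$, $\|h\|\le\sqrt{\Phi/\delta}$, and

$$\begin{aligned}\|\xi\|&\le\|u\|+\sqrt\Phi,&\|\zeta-e\|&\le\sqrt r\,\|u\|+\sqrt\Phi,\\ \|s\|&\le\sqrt r\,\|h\|+\|u\|+\sqrt\Phi,\qquad&T|y_0|&\le\|h\|+\sqrt\Phi.\end{aligned}$$

So there is $C_1$, depending only on $\delta$ and $r$, such that

$$\|\xi\|^2+\|\zeta-e\|^2+\|s\|^2+\|h\|^2+T^2y_0^2\le C_1\Phi.$$

Choose $\eta$ with $C_1\eta^2\le\delta$. Since $T\ge1/\eta$, we get $\|y-y^\circ\|^2\le(1+\delta)\Phi(y)$.

In the other direction, $(\ell(h)+Ty_0)^2\le(\eta^{-2}+T^2)\|y-y^\circ\|^2$, and the remaining terms of $\Phi$ are at most a constant times $D\|y-y^\circ\|^2$. Thus

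$$\frac1{1+\delta}\le\lambda_{\min}(M),\qquad\lambda_{\max}(M)\le T^2+C_2T,\tag{3.2}$$

where $C_2$ is independent of $T$ and of the instance.

(c) *Instances of value one.* Let $u^*\in\{0,1\}^{Nr}$ indicate the labels on $V$ in a labeling that satisfies all edges. Then $Pu^*=0$. Take

$$u=\xi=u^*,\quad\zeta=0,\quad h=\bar he,\quad s=\bar h(e-u^*),\quad y_0=0.$$

This gives $y\ge0$ and $D\rho=D(\bar h-1)u^*=-(1+\delta)\bar hu^*$. The derivatives of $\Phi$ with respect to $\xi$ and $\zeta$ vanish, and

$$\begin{aligned}\tfrac12\,\partial\Phi/\partial h_v&=(1+\delta)\bar h+D\textstyle\sum_a\rho_{va}=0,\\ \tfrac12\nabla_s\Phi&=-D\rho=(1+\delta)\bar hu^*,\\ \tfrac12\nabla_u\Phi&=u^*-D\rho=(1+(1+\delta)\bar h)u^*.\end{aligned}$$

The first block of $G$ is $-\frac12\nabla_u\Phi\le0$. The block belonging to $s$ is nonnegative and is positive only where $s$ vanishes. Finally, $G_0=T\ell(h)=c$ and $y_0=0$. Hence $y$ is feasible, and only the first block needs recourse. Therefore

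$$R^*\le(2+\delta)^2N.\tag{3.3}$$

(d) *Instances of value at most $\delta$.* We claim that every feasible $y$ satisfies

$$R(y)\ge(1-\delta)(1-3\delta)^2T^2N.\tag{3.4}$$

We may assume that $R(y)\le T^2N$. By (3.1), we may also assume that $G_0(y)>0$. Feasibility then forces $y_0=0$, so that $G_0(y)=T\ell(h)$.

Suppose that $h_v>0$. Feasibility gives

$$0\ge\tfrac12\,\partial\Phi/\partial h_v=\delta h_v+N^{-1/2}\ell(h)+D\sum_a\rho_{va},$$

so $\rho_{va}<0$ for some $a$. For this $a$ we have $\partial\Phi/\partial s_{va}=-2D\rho_{va}>0$, which forces $s_{va}=0$. Thus $h_v<u_{va}$. In all cases,

$$h_v\le\max_a(u_{va})_+.\tag{3.5}$$

Since $\xi\ge0$ and $\zeta\ge0$, we have $D\,d(u)^2\le\Phi(y)$. Using $y^TG(y)\le0$ and (3.1), we obtain

$$\Phi(y)=(y-y^\circ)^TG(y)\le\|y^\circ\|\,\|G(y)_-\|\le\sqrt{2r}\,TN\le2rTN.$$

Hence $d(u)^2\le2rN/\Lambda\le\delta^2N/(25r)$. Lemma 3.2 and (3.5) now give $\sum_vh_v\le2\delta N$, that is, $G_0(y)\le2\delta T\sqrt N$. Together with $c\ge(1-\delta)T\sqrt N$ and (3.1), this proves (3.4).

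(e) *Proof of* (i). By (3.3) and (3.4), approximation within any factor smaller than $\gamma_\delta T^2$ is NP-hard, where

$$\gamma_\delta:=\frac{(1-\delta)(1-3\delta)^2}{(2+\delta)^2}.$$

Take $T:=\lfloor\sqrt{\kappa/(1+2\delta)}\rfloor$. For large $\kappa$, (3.2) gives $\kappa(M)\le(1+2\delta)T^2\le\kappa$. As $\kappa\to\infty$, the quotient of $\gamma_\delta T^2$ by $(\kappa+1)^2/(4\kappa)$ tends to $4\gamma_\delta/(1+2\delta)$. This exceeds $1-\epsilon$ when $\delta$ is small.

(f) *Proof of* (ii). Fix $\delta=1/10$. Split off the last coordinate of $M$, and define $\tilde M$, as follows:

$$M=\begin{pmatrix}M'&Tb\\Tb^T&T^2\end{pmatrix},\qquad\tilde M:=\begin{pmatrix}M'&-Tb\\Tb^T&1\end{pmatrix}.$$

Here $\|b\|=1/\eta$, and the estimates in (b) with $y_0=0$ give $\|M'\|=O(T)$. The symmetric part of $\tilde M$ is $\operatorname{diag}(M',1)\succeq I/(1+\delta)$. Hence $\kappa(\tilde M)\le C_3T$ for an absolute constant $C_3$.

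Replace $G$ by $\tilde G(y):=\tilde M(y-y^\circ)$. The two mappings agree when $y_0=0$, so (c) is unchanged. In (d), the case $\tilde G_0(y)\le0$ is again covered by (3.1), and otherwise $y_0=0$. Thus (3.3) and (3.4) remain valid. Taking $T:=\lfloor\kappa/C_3\rfloor$ completes the proof. ■

### 3.2 Nonlinear problems

For nonlinear mappings the lower bound is exact for every angle and needs no complexity assumption. The proof hides a perturbation in a random place, following the method of [21].

**Theorem 3.2** *Let $\alpha\in(0,\pi/2)$ and $1\le\tau<\sec^2\alpha$. There is $\gamma>0$ such that the following holds for infinitely many $m$. Consider any randomized algorithm that knows the distribution of $q$ and evaluates $G$ at no more than $\exp(\gamma m)$ points. There is an instance of (1.3) of the form (2.1), with $G$ Lipschitz, strongly monotone and of angle at most $\alpha$, on which the algorithm returns a $\tau$-approximate solution with probability less than $1/2$.*

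*Proof.* (a) Put $t:=\tan\alpha$ and write $y=(y',y_0)$. For a 1-Lipschitz function $g$, define

$$G(y):=\big(y'-e,\ (1+t^2)y_0+t\,g(y')\big).\tag{3.6}$$

This mapping is Lipschitz. An increment $(v,s)$ of $y$ changes $G$ by $(v,(1+t^2)s+t\nu\|v\|)$ for some $\nu\in[-1,1]$. The inner product of the two increments is at least $\frac34\|v\|^2+s^2$, so $G$ is strongly monotone.

If $v=0$, the increments are parallel. Otherwise, scale them so that $\|v\|=1$. The tangent of the angle between them is then $t|\nu+ts|/(1+t\nu s+(1+t^2)s^2)$. So the angle is at most $\alpha$ provided that

$$|\nu+ts|\le1+t\nu s+(1+t^2)s^2.$$

By convexity in $\nu$ and the symmetry $(\nu,s)\mapsto(-\nu,-s)$, it suffices to check $\nu=1$. There the inequality follows from $(1+t^2)s^2\ge0$ and

$$2(1+ts)+(1+t^2)s^2=(1+ts)^2+1+s^2>0.$$

(b) Choose $\delta\in(0,1)$ such that $t_\delta:=(1-\delta)t$ satisfies $(1-\delta)(1+t_\delta^2)>\tau$. Let $r:=\lceil4/\delta\rceil$ and $m:=Nr+1$. Let $u\in\Re^{Nr}$ consist of $N$ independent blocks, each with a single nonzero entry $N^{-1/2}$ in a uniformly random position. Use (3.6) with

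$$g(y'):=(1-\delta-\|e-y'-u\|)_+.$$

Put $F:=G-c\,\omega\,e_0$, where $c:=t_\delta+1/t_\delta$, $\omega\in\{0,1\}$ and $p(\omega=1)=1-\delta$.

The point $(e-u,0)$ is feasible, so $R^*\le1+t_\delta^{-2}$. A feasible point with $g(y')=0$ must have $y_0=0$ and $G_0(y)=0$. Its cost is therefore at least

$$(1-\delta)c^2=(1-\delta)(1+t_\delta^2)(1+t_\delta^{-2})>\tau R^*.$$

(c) Fix $y'$ and put $w:=e-y'$. If $g(y')>0$, then $w\ne0$ and

$$2w^Tu\ge\|w\|^2+\delta\ge2\sqrt\delta\,\|w\|.$$

The variable $w^Tu/\|w\|$ has mean at most $r^{-1/2}\le\sqrt\delta/2$. It is a sum of $N$ independent terms whose squared ranges add up to at most $4/N$. By Hoeffding's inequality, $g(y')>0$ has probability at most $\exp(-\delta N/8)$.

Take $\gamma:=\delta/(32r)$, so that $\gamma m\le\delta N/16$. Fix the random choices of the algorithm and run it with $g\equiv0$. The probability that the random $g$ is positive at one of its queries or at its output is at most

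$$(\exp(\delta N/16)+1)\exp(-\delta N/8),$$

which is less than $1/2$ for large $N$. Outside this event, the run with the random $g$ is identical, and it fails by (b). Averaging over the choices of the algorithm and then fixing $u$ proves the theorem. ■

**Remark 3.1** Local optimality gives no approximation ratio, even under the assumptions of Theorem 2.1. In (3.6), take $m=2$, $t=2$ and $g(y')=|y'-\frac12|$. Let $F=G-\omega e_0$ with $\omega$ uniform on $\{0,1\}$. The feasible set is $[0,1]\times\{0\}$, and on it

$$R=(1-y')^2+\tfrac12(1-|2y'-1|)^2.$$

Thus $R^*=0$, while $y'=1/3$ is a strict local minimizer of cost $2/3$.

## 4 Random Matrices and Linear Recourse Costs

We now examine the two modeling assumptions of Section 2, namely additive noise and a quadratic recourse cost. Both reductions in this section use the same device.

Take a 3-SAT formula with $N$ variables and $J$ clauses, and a rational $\eta\in(0,1)$. Among the components of $y$ we include $w_i$ and $\eta h_i$ for $i=1,\dots,N$. The corresponding components of $F$ are

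$$w_i-1\qquad\text{and}\qquad\eta(h_i-2w_i+1).\tag{4.1}$$

Give the two literals of variable $i$ the values $w_i$ and $1-w_i$. Let $\ell_0:=\sum_i(w_i-h_i)$. For $j=1,\dots,J$, let $\ell_j$ be one minus the sum of the values of the literals in clause $j$.

**Lemma 4.1** (i) *If the formula is satisfiable, there is $w=h\in\{0,1\}^N$ that satisfies the constraints of (1.3) for the components (4.1) and has $-2\le\ell_j\le0$ for all $j$. These components contribute at most $N$ to the quadratic or linear recourse cost.*

(ii) *If the formula is unsatisfiable, every $(w,h)$ satisfying those constraints has $\ell_j\ge1/4$ for some $j\in\{0,\dots,J\}$.*

*Proof.* For (i), let $w=h$ be a satisfying assignment. For (ii), the constraints give $0\le w_i\le1$ and $h_i\le(2w_i-1)_+$. Hence $\ell_0\ge\sum_i\min\{w_i,1-w_i\}$. If $\ell_0<1/4$, round $w$ to the nearest 0–1 vector. Some clause $j$ is then false. Each of its literals has value less than $1/4$, so $\ell_j>1/4$. ■

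**Remark 4.1** The same device explains why we fix the upper-level decision. In (1.2), take $\mathcal X=\{x\in[0,1]^N\mid\ell_j(x)\le0,\ j\ge1\}$, $F=y-2x+e$ and $f=(e^T(x-y))^2$. The optimal value is zero for a satisfiable formula and at least $1/16$ otherwise. So no ratio is attainable unless P = NP, although there is no randomness.

### 4.1 Random matrices

Let $\Omega$ consist of $K$ points of positive probability. Suppose that $F(y,\omega)=M(\omega)y+q(\omega)$ and that, for a given rational $\mu>0$,

$$y^TM(\omega)y\ge\mu\|y\|^2,\qquad\|M(\omega)\|\le\kappa\mu\qquad\text{for all }y,\ \omega.\tag{4.2}$$

**Theorem 4.1** *Fix an integer $K\ge2$ and a rational $\kappa\ge1$, and consider problem (1.3) under (4.2).*

(i) *If $\kappa^2<K/(K-1)$, then a $(1+1/\vartheta)^2$-approximate solution can be computed in polynomial time, where $\vartheta:=\kappa-\sqrt{K(\kappa^2-1)}>0$.*

(ii) *If $\kappa^2>K/(K-1)$, then for every fixed positive integer $k$ the problem is NP-hard to approximate within $2^{m^k}$. This remains true when the scenarios are equally likely and $\mathbb E[M(\omega)]$ is within any prescribed positive distance of the identity.*

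*Proof.* (i) Put $\nu:=\kappa^2\mu$. By (4.2),

$$\|(M(\omega)-\nu I)y\|^2\le(\kappa^2\mu^2-2\nu\mu+\nu^2)\|y\|^2=\kappa^2\mu^2(\kappa^2-1)\|y\|^2.$$

Let $H_i(y):=\max_\omega F_i(y,\omega)$. Since $|\max_\omega a_\omega-\max_\omega b_\omega|^2\le\sum_\omega|a_\omega-b_\omega|^2$, the mapping $y\mapsto H(y)-\nu y$ is Lipschitz with constant

$$\kappa\mu\sqrt{K(\kappa^2-1)}=\nu-\kappa\mu\vartheta.$$

Hence $H$ is strongly monotone with modulus $\kappa\mu\vartheta$, and $y\mapsto(y-H(y)/\nu)_+$ is a contraction with factor $1-\vartheta/\kappa$. Its fixed point $y^\circ$ satisfies $0\le y^\circ\perp H(y^\circ)\ge0$, so it is feasible.

Let $y$ be feasible. The derivation of (2.3) applies to the present $H$ and gives

$$\kappa\mu\vartheta\,\|y^\circ-y\|\le\|H(y)_-\|\le R(y)^{1/2}.$$

The function $R^{1/2}$ is $\kappa\mu$-Lipschitz. Therefore $R(y^\circ)^{1/2}\le(1+1/\vartheta)R(y)^{1/2}$.

It remains to compute $y^\circ$ exactly. Form $\hat M$ by taking row $i$ from a scenario that attains $H_i(y^\circ)$. Summing over the scenarios as above gives $\|\hat M-\nu I\|<\nu$, so $\hat M$ is positive definite. The positive components of $y^\circ$ solve a linear system whose matrix is a principal submatrix of $\hat M$. Hence $y^\circ$ is rational, with a polynomial bound on its encoding length. Polynomially many steps of the contraction, carried out with polynomial precision, followed by continued-fraction rounding [13], recover it.

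(ii) Choose a rational $b$ with

$$(K-1)b>1,\qquad1+(K-1)b^2<\kappa^2.$$

This is possible because $\kappa^2>K/(K-1)$. Let $\omega$ be uniform on $\{1,\dots,K\}$, and put $m:=2N+K(J+1)$ and $B:=8m\,2^{m^k}$.

In addition to (4.1), introduce components $y_{ji}=B+a_{ji}$ for $j=0,\dots,J$ and $i=1,\dots,K$, with

$$F_{ji}(y,\omega):=\begin{cases}a_{ji}+b\,a_{j\omega},&i\ne\omega,\\ a_{j\omega}-b\sum_{i'\ne\omega}a_{ji'}+\eta^2\ell_j,&i=\omega.\end{cases}$$

Then $M(\omega)=I+S(\omega)+Z(\omega)$. Here $S(\omega)$ is skew-symmetric with norm $b\sqrt{K-1}$, we have $\sum_\omega S(\omega)=0$, and the entries of $Z(\omega)$ are at most $3\eta$ in absolute value.

Take $\eta=\eta_0/m$, so that $\|Z(\omega)\|\le3\eta_0$. Since $\|I+S(\omega)\|^2=1+(K-1)b^2$, condition (4.2) holds with $\mu=1-3\eta_0\ge1/2$ when the constant $\eta_0$ is small. Moreover, $\|\mathbb E[M(\omega)]-I\|\le3\eta_0$.

If the formula is satisfiable, the point from Lemma 4.1(i), with all $a_{ji}=0$, is feasible. Thus $R^*\le N+4(J+1)\le4m$.

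Now let the formula be unsatisfiable and let $y$ be feasible. By Lemma 4.1(ii), $\ell_j>0$ for some $j$. Suppose that $y_{ji}>0$ for all $i$. Then $F_{ji}(y,\omega)\le0$ for all $i$ and $\omega$. Summing first over the pairs with $i\ne\omega$, and then over those with $i=\omega$, we get

$$(K-1)(1+b)\sum_ia_{ji}\le0,\qquad(1-(K-1)b)\sum_ia_{ji}+K\eta^2\ell_j\le0.$$

These inequalities contradict $(K-1)b>1$. Hence $y_{ji}=0$ for some $i$.

Let $\bar y\ge0$ be the point with $w=h=e$ and all $a_{ji}=0$. Then $\|y-\bar y\|\ge B$ and $\|F(\bar y,\omega)\|\le2\sqrt m$. Feasibility gives $(y-\bar y)^TF(y,\omega)_+\le0$. So, by (4.2),

$$\tfrac12\|y-\bar y\|^2\le(y-\bar y)^T(F(y,\omega)-F(\bar y,\omega))\le\|y-\bar y\|\big(\|F(y,\omega)_-\|+2\sqrt m\big).$$

Thus $\|F(y,\omega)_-\|\ge B/4$ for every $\omega$, and $R(y)\ge B^2/16>4m\,2^{m^k}$. This completes the proof. ■

In [19], a condition on the mean matrix is used to ensure that the sampled problems have bounded solutions. Part (ii) shows that even a mean matrix close to the identity does not make good solutions computable.

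### 4.2 Linear recourse costs

Finally, we replace the objective of (1.3) by $R_1(y):=\mathbb E[e^TF(y,\omega)_-]$. This is the linear cost used in [17], with unit weights.

**Theorem 4.2** (i) *Under the assumptions of Theorem 2.1, $y^\circ$ is a $\max\{1,\sqrt m\tan\alpha\}$-approximate solution for the cost $R_1$.*

(ii) *For every $\kappa>1$ and $\epsilon\in(0,1/2)$, minimizing $R_1$ is NP-hard to approximate within $m^{1/2-\epsilon}$ when $F=My+q(\omega)$, $M$ is positive definite and $\kappa(M)\le\kappa$.*

*Proof.* (i) Let $y$ be feasible, and use the notation of Lemma 2.1 with $a=\bar q$. The functions $\psi_i(t):=\mathbb E(t+q_i-\bar q_i)_-$ are nonincreasing and 1-Lipschitz, and $\psi_i(-z_i)=\psi_i(0)+z_i$. By (2.4),

$$R_1(y^\circ)\le R_1(y)-e^Tz+\sum_{i\notin S}|\Delta_i|\le R_1(y)+(\sqrt m\tan\alpha-1)\,e^Tz.$$

Since $0\le e^Tz\le R_1(y)$, the assertion follows.

(ii) Put $s:=N+J+1$, $\eta:=\eta_0/s$ and $B:=s^{\lceil2/\epsilon\rceil}$. Let $\omega$ be uniform on $\{0,1\}$. In addition to (4.1), introduce components $y_{ji}$ for $j=0,\dots,J$ and $i=1,\dots,B^2$, with

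$$F_{ji}(y,\omega):=y_{ji}+\frac{\eta^2}B(\omega-\ell_j).$$

The squared Frobenius norm of $M-I$ is at most $4\eta^2N+18\eta^2N(J+1)\le25\eta_0^2$. So $M$ is positive definite with $\kappa(M)\le\kappa$ when the constant $\eta_0$ is small.

If the formula is satisfiable, the point from Lemma 4.1(i), with all $y_{ji}=0$, is feasible and has $R_1\le N\le s$.

Otherwise, every feasible $y$ has $\ell_j\ge1/4$ for some $j$. If $y_{ji}=0$, then $F_{ji}(y,0)\le-\eta^2/(4B)$. If $y_{ji}>0$, then $F_{ji}(y,1)\le0$, and so $F_{ji}(y,0)\le-\eta^2/B$. Summing over $i$ gives $R_1(y)\ge\eta^2B/8$.

The two cases are separated by the factor $\eta_0^2B/(8s^3)$. Since $m\le2sB^2$ and $B^{2\epsilon}\ge s^4$, this exceeds $m^{1/2-\epsilon}$ for all large $s$. ■

## 5 Conclusions

For the minimal recourse problem with additive noise and a mapping of angle at most $\alpha$, one deterministic complementarity problem gives the global ratio $\sec^2\alpha$. This ratio is exactly optimal in the oracle model. Unless P = NP, it is also asymptotically optimal for symmetric positive definite linear problems. With a random matrix satisfying (4.2), constant-factor approximability ends at $\kappa^2=K/(K-1)$. With a linear recourse cost, the ratio must grow with the dimension.

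Three questions remain open: the exact threshold for linear problems at a fixed small condition number, the best constant in front of $\kappa^2$ for nonsymmetric matrices, and the boundary case $\kappa^2=K/(K-1)$.

## Appendix: Proof of Lemma 3.2

(i) First let $u\in U$. Denote its common block sum by $t$, and put $n_v:=\sum_a(u_{va})_-$. For each nonisolated $w\in W$, let $\nu_w:=\pi_{vw}u_v$, which does not depend on the neighbor $v$. Put $Z_w:=\sum_b(\nu_{wb})_+$. For every neighbor $v$ of $w$,

$$Z_w\le\sum_a(u_{va})_+=t+n_v.$$

Give $v$ a label $a_v$ that maximizes $u_{va}$. Give $w$ a random label, choosing each $b$ with probability at least

$$\frac{(\nu_{wb})_+}{\max\{1,Z_w\}}\ge(\nu_{wb})_+-(Z_w-1)_+.$$

For $b=\pi_{vw}(a_v)$ we have $(\nu_{wb})_+\ge(u_{va_v})_+-n_v$. Hence the edge $(v,w)$ is satisfied with probability at least

$$\max_a(u_{va})_+-2n_v-(t-1)_+.$$

The expected fraction of satisfied edges is at most $\delta$, and all vertices of $V$ have the same degree. Averaging over the edges gives

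$$\sum_v\max_a(u_{va})_+\le\delta N+2\|u_-\|_1+\sum_v\Big(\sum_au_{va}-1\Big)_+.\tag{A.1}$$

(ii) For arbitrary $u$, apply (A.1) to $u-Pu\in U$. The three nonconstant terms of (A.1) are Lipschitz in the norm $\|\cdot\|_1$, with constants $1$, $2$ and $1$. Therefore

$$\sum_v\max_a(u_{va})_+\le\delta N+4\|Pu\|_1+2\|u_-\|_1+\sum_v\Big(\sum_au_{va}-1\Big)_+.$$

By the Cauchy–Schwarz inequality, the last three terms add up to at most $\sqrt{21Nr}\,d(u)\le5\sqrt{Nr}\,d(u)$. ■
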